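# A norm descent method with the optimal complexity exponent 2/3 among span methods for nonlinear equations with symmetric positive definite Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract** Conjugate gradient methods for a nonlinear system $F(x)=0$ are usually globalized by a line search on $\|F\|$. We determine, up to logarithms, how fast any such method can be when the Jacobian is everywhere symmetric with eigenvalues in $[m_1,m_2]$, $m_1>0$. Let $\kappa=m_2/m_1$. We construct a method that moves in the span of the residuals at its accepted iterates and strictly decreases $\|F\|$ at every iteration. It reduces $\|F\|$ by a factor $\epsilon$ in $O(\kappa^{2/3}\log^5\kappa\,\log(1/\epsilon))$ iterations. The method needs $m_1$, $m_2$, a bundle of earlier residuals, and values of the potential of $F$ or quadrature approximations to them. Conversely, in high dimension, every such span method that obeys the Li–Fukushima line search test needs $\Omega(\kappa^{2/3}\log(1/\epsilon))$ iterations on some smooth system of this class.

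**Mathematics Subject Classification** 65H10 · 90C25 · 90C60

## 1 Introduction

Consider the system
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, its Jacobian is symmetric, and
$$m_1I\preceq F'(x)\preceq m_2I\quad\text{for all }x,\qquad m_1>0,\qquad \kappa=m_2/m_1\ge2. \tag{2}$$
Then $F=\nabla g$ for a strongly convex potential $g$, and (1) has a unique solution $x^*$. Writing $F_k=F(x_k)$, a conjugate gradient (CG) method takes the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1}. \tag{3}$$
Whatever the choice of $\beta_k$, it is a *span method*:
$$x_{k+1}\in x_0+\operatorname{span}\{F_0,\dots,F_k\}. \tag{4}$$
So are spectral and three-term methods, and the BFGS and Broyden methods started from a multiple of the identity. In (4), rejected trial points may influence the coefficients in any way, but they contribute no directions.

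Waziri, Ahmed and Sabi'u [16] use a Dai–Liao parameter [2] built on a modified secant equation. They accept steps by the test of Li and Fukushima [9],
$$\|F_{k+1}\|^2-\|F_k\|^2\le-\sigma_1\|\alpha_kF_k\|^2-\sigma_2\|\alpha_kd_k\|^2+\eta_k\|F_k\|^2, \tag{5}$$
where $\sigma_1,\sigma_2>0$, $\eta_k\ge0$ and $\sum\eta_k<\infty$. Their analysis assumes a symmetric positive definite Jacobian and asserts that $\|F_k\|$ decreases [16, Lemma 3.3]. However, the underlying inequality $F_k^Td_k<0$ gives descent for $g$ rather than for $\|F\|$. Their convergence theorem also takes a lower bound on $\alpha_k$ as a hypothesis, and it gives no rate. This leaves a basic question: can a method decrease the residual at every step and still be faster than the plain residual iteration, and if so, by how much?

For linear systems, the conjugate residual method [12] decreases $\|F\|$ and needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations. For nonlinear systems, Nesterov's method [11] has this rate up to an additive term, but it does not decrease $\|F\|$. Reporting its best iterate does not help, because the reported points need not satisfy (4). Norm descent quasi-Newton methods were developed in [6], and evaluation bounds for derivative-free residual line searches are given in [5]. Transient growth in accelerated methods is studied in [10], and last-iterate gradient norms of nonadaptive methods in [15]. The best dimension-free bound we know for a norm descent span method under (2) is $O(\kappa\log(1/\epsilon))$, attained by $x_{k+1}=x_k-F_k/m_2$.

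We prove two results.

- **Upper bound (Theorem 3.7).** Given $m_1$, $m_2$ and values of $g$, a span method with strictly decreasing residuals reaches $\|F_k\|\le\epsilon\|F_0\|$ in $O(\kappa^{2/3}\log^5\kappa\,\log(1/\epsilon))$ iterations. Its steps satisfy (5) with $\eta_k=0$, for constants $\sigma_1,\sigma_2$ that depend on $m_1,m_2$.
- **Lower bound (Theorem 4.2).** In high dimension, no span method satisfying (5) with fixed tolerances $\eta_k$ can improve on this by more than the factor $\log^5\kappa$.

The lower bound uses only that
$$\|F_k\|\le B\|F_j\|\qquad\text{for all }j\le k, \tag{6}$$
which follows from (5) with $B^2=\prod(1+\eta_k)$.

The upper bound is the harder part. Under exact norm descent, accepting one point with a small residual forbids all larger residuals afterwards, including those that the method needs in order to learn new directions. Our method therefore keeps the residual almost constant for a long time. Meanwhile it builds a certificate that a fixed reduction is within reach.

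Several tools are borrowed. Averages of quadratic minorants appear in [3, 11], and inequality (8) is a form of the interpolation inequality of [13]. Serious and null steps, and the quadratic recursion used to count null steps, come from bundle methods [4, 7]. Searching along a curve of proximal points goes back to [8]. The lower bound uses the classical chain argument [11]. The exponent $2/3$ also occurs for ball optimization oracles [1] and for $(L_0,L_1)$-smooth minimization [14], where the residuals are not constrained.

All norms are Euclidean. Section 2 describes the method and Section 3 analyzes it. Section 4 constructs the worst-case test problem, and Section 5 concludes.

## 2 Proposed method and its algorithm

The method has two absolute parameters: a small number $\theta$, with $1/\theta$ an integer, and a large integer $J_0$. Let $J$ be the least integer with $J\ge J_0$ and $8^J\ge\kappa$, and put
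$$h=2^{-J},\qquad \lambda=h^3,\qquad \delta=h^6 .$$
After dividing $F$ by $m_1$, we have $I\preceq F'\preceq\lambda^{-1}I$. For each point $x$ define
$$x^+=x-\lambda F(x),\qquad g_x=g(x)-\tfrac\lambda2\|F(x)\|^2,\qquad q_x(w)=g_x+F(x)^T(w-x^+)+\tfrac12\|w-x^+\|^2. \tag{7}$$

**Proposition 2.1** *We have $\|F(x^+)\|\le(1-\lambda)\|F(x)\|$. Both $x^+$ and the minimizer of $q_x$ lie within distance $\|F(x)\|$ of $x^*$. Moreover,*
$$q_y(x^+)\le g_x\qquad\text{for all }x,y. \tag{8}$$

*Proof* For suitable averages $G,G'$ of the Jacobian, $F(x^+)=(I-\lambda G)F(x)$ and $x^+-x^*=(G'^{-1}-\lambda I)F(x)$. The minimizer of $q_x$ is $x^+-F(x)$. The first two claims follow.

Let $g^*$ be the convex conjugate of $g$. The function $g^*-\frac\lambda2\|\cdot\|^2$ has Hessian between $0$ and $I$, and its gradient at $F(x)$ is $x^+$. Its conjugate $\tilde g$ is therefore strongly convex with modulus 1, with $F(x)\in\partial\tilde g(x^+)$ and $\tilde g(x^+)=g_x$. Hence $q_y\le\tilde g$, which gives (8). □

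The method works in *stages*. At the start of a stage we replace $F$ by $F(s\,\cdot)/s$, with $s$ chosen so that the current residual norm is 1. This preserves the Jacobian bounds. The stage stops when the squared residual norm is at most $7/8$.

The *bundle* $\mathcal Q$ is the convex hull of the functions $q_x$ over the iterates of the stage so far. Each $q\in\mathcal Q$ has Hessian $I$ and a minimizer $v_q$ with $\|v_q-x^*\|\le1$. The difference of two members is thus affine, with gradient of norm at most 2.

A *node* is a triple $P=(a,U,\Lambda)$, where $h\le\Lambda\le1$ and $(a,U)$ is a convex combination of pairs $(x^+,g_x)$ belonging to iterates of the stage. We abbreviate $[x,\Lambda]=(x^+,g_x,\Lambda)$. For $q\in\mathcal Q$, put $p=\nabla q(a)$ and $e=U-q(a)$. By (8) and convexity, $e\ge0$. Define
$$\Phi_P(q)=\|p\|^2+\frac{2e}{\Lambda},\qquad Y_P(q)=a-\Lambda p=(1-\Lambda)a+\Lambda v_q. \tag{9}$$
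Note that $\nabla q(Y_P(q))=(1-\Lambda)p$.

Let $q_P$ be the minimizer of $\Phi_P(\cdot)$ over the current bundle. Write $\Phi_P=\Phi_P(q_P)$ and $Y_P=Y_P(q_P)$. The value $\Phi_P$ can only decrease as the bundle grows. When $\Lambda=1$, we have $\Phi_P(q)=2(U-\min q)$, so $q_P$ and $Y_P$ do not depend on $(a,U)$.

**Proposition 2.2** *For an affine function $A$ and a real $\gamma$,*
$$\Phi_P(q+\gamma A)=\Phi_P(q)-\frac{2\gamma}{\Lambda}A(Y_P(q))+\gamma^2\|\nabla A\|^2. \tag{10}$$
*If a new iterate $y$ satisfies $(q_y-q_P)(Y_P)\ge\Lambda t$ with $0\le t\le4$, then adding $q_y$ to the bundle lowers $\Phi_P$ by at least $t^2/4$.*

*Proof* Expanding (9) gives (10). Now take $q=q_P$, $A=q_y-q_P$ and $\gamma=t/4$. □

The method keeps three kinds of nodes, all attached to earlier iterates:

- the *base* $Z_{-1}=[b,h]$, whose value is $\phi=\Phi_{Z_{-1}}$;
- the *anchors* $Z_j=[b_j,2^jh]$ for $0\le j\le J$, where $b_j$ is a former base point and $\phi_j$ records the value of $\phi$ when $b_j$ was set;
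- the *target* $T=[b_T,\Lambda_T]$.

We also write $b_{-1}=b$ and $\phi_{-1}=\phi$. The inequality $\phi\le3/4$ is the certificate that we seek.

These nodes are joined by *links*, which are ordered pairs of nodes.

- Level $-1$ consists of the single link $(Z_{-1},Z_0)$.
- For $0\le j<J$, level $j$ divides the segment from $Z_j$ to $Z_{j+1}$ into $2^j/\theta$ equal links.
- Level $J$ leads from $[b_T,1]$ to $T$ by lowering $\Lambda$ in steps of $\theta h$. It is empty if $\Lambda_T=1$.

The *search polygon* starts at $b^+$ and goes to $Y_{Z_{-1}}$; this segment is its *first side*. It then visits the points $Y_P$ of all the nodes of the links in order, and ends at $Y_T$. It is connected because $Y_{Z_J}=Y_{[b_T,1]}$.

A point $y$ on the first side is *serious* if
$$(q_y-q_{Z_{-1}})(Y_{Z_{-1}})\le h^2/8. \tag{11}$$
For a link $(P_0,P_1)$, the subscript $i\in\{0,1\}$ marks the data $a_i,U_i,\Lambda_i,q_i,p_i,e_i,Y_i$ of $P_i$ and its minimizer. For a point $y=\tau_0Y_0+\tau_1Y_1$ of the link, with $\tau_i\ge0$ and $\tau_0+\tau_1=1$, put
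$$D_i=(q_y-q_i)(Y_i),\qquad r_i=\phi-(1-\Lambda_i)^2\|p_i\|^2,\qquad \bar r=\tau_0r_0+\tau_1r_1 .$$
This point is *serious* if
$$\tau_0D_0+\tau_1D_1\le h\bar r/8. \tag{12}$$
A point that is not serious is *null*.

To *accept* $y$ means to make it the current iterate $x$ and to add $q_y$ to the bundle. All tests on $y$ refer to the bundle before this addition.

**Algorithm 2.3** (one stage; stop as soon as $\|F(x)\|^2\le7/8$)

**Step 1** Set $\mathcal Q=\{q_x\}$ and $T=[x,1]$.

**Step 2** Start a *run*: set $b=b_0=\dots=b_J=x$ and $\phi_0=\dots=\phi_J=\phi$.

**Step 3** If $\phi\le3/4$, accept $b^+,(b^+)^+,\dots$ in turn until the stage stops.

**Step 4** If $y=Y_T$ satisfies $\|F(y)\|^2\le(1-\delta)\|F(x)\|^2$, accept it and go to Step 2. Before doing so, replace $T$ by $[y,\Lambda_T/2]$ if $(q_y-q_T)(y)\le\Lambda_T/(64J)$.

**Step 5** Otherwise, find by bisection a point $y$ on the search polygon with
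$$(1-2\delta)\|F(x)\|^2\le\|F(y)\|^2\le(1-\delta)\|F(x)\|^2. \tag{13}$$
Accept $y$. If it is serious, set $b=y$. Recompute $\phi$.

**Step 6** If $\phi_j-\phi>\theta2^jh$ for some $j\ge0$, take the largest such $j$ and *reset* $b_i=b$ and $\phi_i=\phi$ for $0\le i\le j$. Go to Step 3.

By (7) and (9), the iterates satisfy (4). Step 6 ensures that the distant parts of the polygon change rarely, so the work spent on them is not lost.

## 3 Convergence analysis

**Assumption 3.1** The Jacobian is symmetric and satisfies (2), with $m_1$ and $m_2$ known. The constant $\theta$ is sufficiently small, and $J_0$ is sufficiently large in terms of $\theta$.

Below, $c$ and $C$ are positive absolute constants independent of $\theta$ and $h$. Constants in $O(\cdot)$ may depend on $\theta$. We first treat Steps 4 and 3.

**Lemma 3.2** *A stage has $O(J^2)$ runs. Throughout the stage $\Lambda_T\ge h$, and $\Phi_T\le1/10$ whenever $\Lambda_T<1$.*

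*Proof* Initially $\Phi_T=1$. Suppose that Step 4 replaces $T$ by $T'$, and let $A=q_y-q_T$. Then $g_y-q_T(y^+)=A(y^+)\le A(y)+2\lambda$, so
$$\Phi_{T'}\le\Phi_{T'}(q_T)\le(1-\Lambda_T)^2\Phi_T+3\lambda+\frac1{16J}+8h^2\le(1-\Lambda_T)^2\Phi_T+\frac1{10J}.$$
The first replacement has $\Lambda_T=1$. Hence $\Phi_T\le i/(10J)$ after $i$ replacements, for $1\le i\le J$.

After $J$ replacements, the new run has $Z_{-1}=T$, and Step 3 finishes the stage. Every other acceptance in Step 4 lowers $\Phi_T\ge0$ by at least $c/J^2$, by Proposition 2.2. □

**Lemma 3.3** *Step 3 accepts at most $6h^{-2}+1$ points.*

*Proof* Let $q=q_{Z_{-1}}$. Its data satisfy $\|p\|^2\le3/4$ and $e\le3h/8$. Put $y_0=b$, $y_{i+1}=y_i^+$ and
$$E_i=g_{y_i}-q(b^+)-p^T(y_i^+-b^+).$$
Then $E_0=e$, and $E_i\ge0$ by (8) and convexity.

Write $F=F(y_{i+1})$. By (8), $g_{y_i}\ge q_{y_{i+1}}(y_{i+1})\ge g_{y_{i+1}}+\lambda\|F\|^2$. Therefore
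$$E_i-E_{i+1}\ge\lambda(\|F\|^2-p^TF)\ge\tfrac\lambda2(\|F\|^2-\|p\|^2).$$
This is at least $\lambda/16$ as long as $\|F\|^2>7/8$. □

Now fix a run, and let $\rho\le1$ be its initial residual norm. At its start, $\phi\le\Phi_{Z_{-1}}(q_x)=\rho^2$. We consider only the first $h^{-5/2}$ executions of Step 5; Lemma 3.6 will show that the run has fewer. During them, (13) gives $\|F(x)\|^2\ge(1-\lambda)\rho^2$ for every iterate $x$ of the run. With Proposition 2.1 we obtain
$$(1+\lambda)\|F(x)\|\ge\rho,\qquad \|F(b^+)\|^2\le(1-\lambda)^2\rho^2<(1-2\delta)\|F(x)\|^2. \tag{14}$$
In Step 5 the polygon thus starts below the range (13) and ends above it, so the bisection is well defined.

Step 6 maintains $\phi\le\phi_0\le\dots\le\phi_J$ and $\phi_j-\phi\le\theta2^jh$. We shall prove the following further invariant while $\phi>3/4$. For $-1\le i<j\le J$ and $\Delta_{ij}=\phi_j-\phi_i$,
$$\|b_i^+-b_j^+\|\le50\Delta_{ij},\qquad g_{b_i}+\sqrt\phi\,\|b_i^+-b_j^+\|\le g_{b_j}+50\Delta_{ij}(\Delta_{ij}+h). \tag{15}$$
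It says that newer base points lie almost as steeply downhill from older ones as $\phi$ allows.

**Lemma 3.4** *Suppose that $\phi>3/4$ and (15) holds. Then every link satisfies $r_i\ge\Lambda_i/2$ and $\Phi_{P_i}\le2$. With $w=\nabla(q_1-q_0)$, it also satisfies*
$$w^T(Y_1-Y_0)+\tfrac12\max(\Lambda_0,\Lambda_1)\|w\|^2\le C\theta h(r_0+r_1). \tag{16}$$

*Proof* Put $d=a_1-a_0$. We claim that
$$\|d\|+|\Lambda_1-\Lambda_0|\le C\theta h,\qquad U_0+\sqrt\phi\|d\|\le U_1+C\theta h\Lambda_1,\qquad \Phi_{P_i}\le\phi+C\theta\Lambda_i. \tag{17}$$
On level $J$ we have $d=0$, $U_0=U_1$ and $\Phi_{P_i}\le\Phi_T\le1/10$, so (17) holds.

On a level $j<J$ we have $\Delta_{j,j+1}\le\theta2^{j+1}h$. The first two inequalities follow from (15) after division by the number of links. For the third, take the $q\in\mathcal Q$ that defined $\phi_{j+1}$. Its data at $b_{j+1}^+$ satisfy $\|p\|^2+2e/h=\phi_{j+1}$. For a node $(a,U,\Lambda)$ of the level, put $s=\|a-b_{j+1}^+\|$. By (15), $s\le C\theta\Lambda$ and
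$$U-q(a)\le e+(\|p\|-\sqrt\phi)s+C\theta\Lambda^2\le e+C\theta\Lambda^2,\qquad \|\nabla q(a)\|^2\le\|p\|^2+C\theta\Lambda .$$
Since $\Lambda\ge h$, this proves (17).

The last inequality of (17) gives $\Phi_{P_i}\le2$ and $r_i\ge\phi-(1-\Lambda_i)\Phi_{P_i}\ge\Lambda_i/2$. It then also gives
$$\big|\|p_i\|^2-\phi\big|\le r_i,\qquad e_i\le\Lambda_ir_i .$$

Let $t=\|d\|/\sqrt\phi\le C\theta h$ and $\zeta=d-tp_1$. From $U_0\ge q_1(a_0)\ge U_1-e_1-p_1^Td$ and (17), we get $p_1^Td\ge t\phi-e_1-C\theta h\Lambda_1$. Hence
$$\|\zeta\|^2\le t^2(\|p_1\|^2-\phi)+2t(e_1+C\theta h\Lambda_1)\le C\theta h\Lambda_1r_1 .$$
Because $p_1=p_0+d+w$, we have
$$Y_1-Y_0=(1-\Lambda_0)\zeta+\big((1-\Lambda_0)t-\Lambda_1+\Lambda_0\big)p_1-\Lambda_0w .$$
The coefficient of $p_1$ is at most $C\theta h$ in absolute value. Moreover,
$$|w^T\zeta|\le\tfrac{\Lambda_0}4\|w\|^2+\frac{\|\zeta\|^2}{\Lambda_0},\qquad 2|w^Tp_1|=\big|\|w\|^2+\|p_1\|^2-\|p_0+d\|^2\big|\le\|w\|^2+2(r_0+r_1).$$
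Thus $w^T(Y_1-Y_0)\le-(\frac34\Lambda_0-C\theta h)\|w\|^2+C\theta h(r_0+r_1)$, and (16) follows. □

We shall use the following identity twice. Let $y=\tau_0Y_0+\tau_1Y_1$, and let $f_0,f_1$ be quadratics with Hessian $I$. Since each $q_y-f_i$ is affine,
$$\Big(q_y-\sum\tau_if_i\Big)(y)=\sum\tau_i(q_y-f_i)(Y_i)+\tau_0\tau_1\nabla(f_1-f_0)^T(Y_1-Y_0). \tag{18}$$
Note also that $\tau_0\tau_1(r_0+r_1)\le\bar r$.

**Lemma 3.5** *The invariant (15) holds while $\phi>3/4$. Unless it stops the stage, a serious step lowers $\phi$ by at least $\lambda+\frac12h^2(\rho^2-\phi)$ on the first side, and by at least $\bar r/2$ on a link.*

*Proof* The invariant holds at the start of the run. It is preserved when $\phi$ decreases with $b$ fixed, and also by resets. Consider therefore a serious point $y$, and let $\Delta$ be the resulting decrease of $\phi$. We bound $\Delta$ from below and show that
$$\|y^+-\bar a\|\le50\Delta,\qquad g_y+\sqrt\phi\,\|y^+-\bar a\|\le\bar U+50\Delta(\Delta+h). \tag{19}$$
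Here $(\bar a,\bar U)=(b^+,g_b)$ on the first side, and $(\bar a,\bar U)=\sum\tau_i(a_i,U_i)$ on a link.

*First side.* Let $q,p,e$ be the data of the base. Write $y=b^+-\ell p$ with $0\le\ell\le h$, and put $F=F(y)$ and $A=q_y-q$. By (8), $A(b^+)\le e$. Together with (11), this gives
$$A(y)\le(1-\ell/h)e+\ell h/8 .$$
Let $\hat p=\nabla q(y^+)=(1-\ell)p-\lambda F$ and $s=\nabla A^TF=(F-\hat p)^TF$. By (14) and $\|F\|\ge0.9$,
$$s\ge\|F\|\big((1+\lambda)\|F\|-\|p\|\big)\ge\|F\|(\rho-\sqrt\phi)\ge0.45(\rho^2-\phi).$$
Next, $\|\hat p\|^2\le(1-\ell)^2\|p\|^2-2\lambda\hat p^TF$, where $\hat p^TF=\|F\|^2-s$. Also $A(y^+)=A(y)-\lambda s$. Hence
$$\Phi_{[y,h]}(q)=\|\hat p\|^2+\frac{2A(y^+)}h\le(1-\ell)\phi+\frac\ell4-2\lambda\|F\|^2-2(h^2-\lambda)s .$$
It follows that $\Delta\ge\ell/2+\lambda+\frac12h^2(\rho^2-\phi)$, and so $\|y^+-b^+\|\le\ell+\lambda\le2\Delta$. Furthermore,
$$g_y+\lambda\|F\|^2\le q_y(y)=q(y)+A(y)\le g_b-\ell(\|p\|^2+e/h)+\ell h .$$
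Here $\|p\|^2+e/h=\frac12(\|p\|^2+\phi)\ge\sqrt\phi\|p\|$, and $\sqrt\phi\le(1+\lambda)\|F\|$ by (14). Therefore $g_y+\sqrt\phi\|y^+-b^+\|\le g_b+\ell h+\lambda^2\le g_b+2h\Delta$, which proves (19).

*Link.* Let $\bar q=\sum\tau_iq_i$ and $A=q_y-\bar q$. By (12), (16) and (18), $A(y)\le(\frac18+C\theta)h\bar r$. Since $\nabla\bar q(y)=\sum\tau_i(1-\Lambda_i)p_i$, convexity gives $\|\nabla\bar q(y)\|^2\le\phi-\bar r$. Using $\bar r\ge h/2$, we obtain
$$\Phi_{[y,h]}(\bar q)\le\phi-\bar r+(\tfrac14+C\theta)\bar r+Ch^2\le\phi-\bar r/2 .$$
Thus $\Delta\ge\bar r/2$.

By Lemma 3.4, $\|p_i\|\le2$ and $\Lambda_i\le4\bar r$, and $\|y^+-\bar a\|\le\sum\tau_i\Lambda_i\|p_i\|+\lambda\le5\bar r$. Moreover,
$$q_i(Y_i)+\sqrt\phi\,\Lambda_i\|p_i\|\le U_i+\Lambda_i\|p_i\|\big(\sqrt\phi-(1-\Lambda_i)\|p_i\|\big)\le U_i+10\bar rr_i .$$
Combining this with $g_y\le q_y(y)\le\sum\tau_i(q_i(Y_i)+D_i)$ gives $g_y+\sqrt\phi\|y^+-\bar a\|\le\bar U+12\bar r^2$. This proves (19).

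*The invariant.* After a step on the first side, adding (19) to (15) gives (15) for the new base, because $\Delta\mapsto\Delta(\Delta+h)$ is superadditive.

After a step on level $j<J$ we have $\Delta\ge2^jh/4$, so Step 6 resets $b_0,\dots,b_{j+1}$. For $i\ge j+2$, the pair $(\bar a,\bar U)$ is a convex combination of $(b_j^+,g_{b_j})$ and $(b_{j+1}^+,g_{b_{j+1}})$. Each of these satisfies (15) against $b_i$, with the difference of values enlarged to $\phi_i-\phi$. Hence so does $(\bar a,\bar U)$, and we add (19) as before.

On level $J$ we have $\bar r\ge\phi-1/10$, so the new value of $\phi$ is below $3/4$. □

**Lemma 3.6** *A run executes Step 5 at most $O(J^3h^{-2})$ times.*

*Proof* *Serious steps.* One on the first side multiplies $\rho^2-\phi+2h$ by at least $1+h^2/2$. One on a link lowers $\phi$ by at least $h/4$. So there are $O(Jh^{-2})$ serious steps.

*Resets.* An index $j$ triggers Step 6 at most $1/(\theta2^jh)$ times. Hence $b_j$ is reset at most $2/(\theta2^jh)$ times.

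*Null steps on the first side.* Each lowers $\phi$ by at least $ch^2$, by Proposition 2.2. There are $O(h^{-2})$ of them.

*Null steps on level $-1$.* Some $i$ has $D_i>hr_i/8$. If $i=0$, then $\phi$ again drops by $ch^2$. If $i=1$, put $R=\phi_0-\Phi_{Z_0}+h$, so that $h\le R\le2$. Since $r_1\ge\phi-\Phi_{Z_0}$ and $r_1\ge h/2$, we have $R\le5r_1$. By Proposition 2.2, $R$ grows by at least $cR^2$. This can happen $O(1/h)$ times between resets of $b_0$, and so $O(h^{-2})$ times in all.

*Null steps on the other levels.* For $0\le j<J$, the $2^j/\theta$ links of level $j$ are redefined only when $b_j$ is reset. Level $J$ is fixed during the run. The run therefore meets $O(J/h)$ links in total.

Fix one of these links. Sort its null steps into classes according to the pair $(\lfloor\log_2r_0\rfloor,\lfloor\log_2r_1\rfloor)$. Since $h/2\le r_i\le1$, there are $O(J^2)$ classes. It remains to show that each class has $O(1/h)$ steps.

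Let stars denote the data at the last step of the class. At any step of the class put
$$G_i=\Phi_{P_i}(q_i)-\Phi_{P_i}(q_i^*)\ge0,\qquad u_i=\nabla(q_i^*-q_i).$$
By (9) and (10),
$$Y_i=Y_i^*+\Lambda_iu_i,\qquad (q_i^*-q_i)(Y_i)=\tfrac12\Lambda_i(G_i+\|u_i\|^2).$$
Apply (18) with $f_i=q_i^*$. The function on its left side is nonnegative at $y^+$ by (8), so it is at least $-2\lambda$ at $y$. Therefore
$$\sum\tau_iD_i\ge\tfrac12\sum\tau_i\Lambda_i(G_i+\|u_i\|^2)-\tau_0\tau_1\,w^{*T}\big(Y_1^*-Y_0^*+\Lambda_1u_1-\Lambda_0u_0\big)-2\lambda .$$
Young's inequality gives
$$\tau_0\tau_1\,w^{*T}(\Lambda_1u_1-\Lambda_0u_0)\le\tfrac12\sum\tau_i\Lambda_i\|u_i\|^2+\tfrac12\tau_0\tau_1\max(\Lambda_0,\Lambda_1)\|w^*\|^2 .$$
Now use (16) for the starred data, together with $r_i^*\le2r_i$. We find
$$\sum\tau_iD_i\ge\tfrac12\sum\tau_i\Lambda_iG_i-C\theta h\bar r-2\lambda\ge\tfrac12\sum\tau_i\Lambda_iG_i-h\bar r/16 .$$
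The step is null, so also $\sum\tau_iD_i>h\bar r/8$. Add these two inequalities and use $r_i\ge\Lambda_i/2$. It follows that some $i$ has $D_i\ge\Lambda_i(G_i+h)/64$.

By Proposition 2.2, $\Phi_{P_i}$ then drops by at least $c(G_i+h)^2$. Unless this is the last step of the class, $1/(G_i+h)$ increases by at least $c$ before the next one. Both of these reciprocals are nondecreasing and at most $1/h$. Hence the class has $O(1/h)$ steps.

The total is $O(J^3h^{-2})$. This is less than $h^{-5/2}$ when $J_0$ is large, so the restriction made before (14) loses nothing. □

**Theorem 3.7** *Under Assumption 3.1, successive stages of Algorithm 2.3 generate a sequence that satisfies (4) and*
$$\|F_{k+1}\|^2\le(1-\delta)\|F_k\|^2\qquad\text{for all }k .$$
*For $0<\epsilon\le1/2$, it reaches $\|F_k\|\le\epsilon\|F_0\|$ within*
$$O\big(\kappa^{2/3}\log^5\kappa\,\log(1/\epsilon)\big)$$
*iterations, with an absolute implied constant. Each iteration uses one value of $g$ and $O(\log\kappa)$ values of $F$. With $\alpha_k=1$ and $d_k=x_{k+1}-x_k$, the test (5) holds for $\eta_k=0$, $\sigma_1=\delta/2$ and $\sigma_2=m_1^2\delta/8$.*

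*Proof* The decrease is built into Steps 4 and 5. In Step 3 it follows from (14) and Proposition 2.1.

By Lemmas 3.2, 3.3 and 3.6, a stage takes $O(J^5h^{-2})=O(\kappa^{2/3}\log^5\kappa)$ iterations. At most $O(\log(1/\epsilon))$ stages are needed.

The polygon has $O(1/h)$ sides, all within distance 1 of $x^*$, and $F$ is $h^{-3}$-Lipschitz. Bisection therefore meets (13) after $O(J)$ evaluations.

Finally, in the original units $\|x_{k+1}-x_k\|\le2\|F_k\|/m_1$, which gives (5). □

**Remark 3.8** The same iteration bound can be attained with values of $F$ alone. Scale $F$ so that $2I\preceq F'\preceq(2\lambda)^{-1}I$, which raises $J$ by at most one. Then $\tilde g$ has modulus 2, so (8) holds with slack $\frac12\|x^+-y^+\|^2$. Distinct iterates of a stage satisfy
$$\|x^+-y^+\|\ge\lambda\|F(x)-F(y)\|\ge\lambda\delta/3 .$$
Thus (8) survives errors of size $(\lambda\delta)^2/36$ in the numbers $g_x$, and these numbers enter the analysis only through (8). A Riemann sum for the line integral of $F$ from the start of the stage achieves this accuracy. The cost is a number of evaluations per iteration that is polynomial in $\kappa$.

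## 4 A worst-case test problem

We now construct a system on which every span method obeying (6) is slow. It is made of blocks on decreasing scales. Within a block, the bound on the residual lets only one new coordinate appear per iteration. A new block appears only at a point with a small residual, and (6) then tightens the bound.

Fix smooth functions $\psi$ and $\chi$ with the following properties.

- $\psi$ vanishes on $(-\infty,0]$, equals $s-\frac12$ on $[1,\infty)$, and satisfies $0\le\psi''\le2$.
- $\chi$ takes values in $[0,1]$, equals 1 on $[0,1]$, and vanishes on $[2,\infty)$.

Write $\psi_\nu(s)=\nu\psi(s/\nu)$. Choose an absolute constant $R\ge2$ such that the Hessian of $(v,t)\mapsto t\chi(\|(v,t)\|/R)$ has norm at most $1/2$ in every dimension. This is possible because that Hessian is $O(1/R)$.

Put $M=20RB$, and let $N$ be even with $N^{3/2}\ge M$. Set $\beta=N^{-3/2}/100$ and $\nu=\beta/\sqrt N$. For $w=(t,z)\in\mathbb R\times\mathbb R^N$ define
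$$\xi_i=\frac t{\sqrt N}-z_i-3i\beta,\qquad W(w)=M\Big(\beta^2+\sum_{i=1}^N\psi_\nu(\xi_i)^2\Big)^{1/2}.$$
With $\mathbf e=(1,0,\dots,0)$ and $a=\frac14(1,N^{-1/2},\dots,N^{-1/2})$, let
$$A(w)=(\mathbf e-a)^Tw-\tfrac1{16},\qquad H=W+\psi_{1/64}(A-W).$$

**Lemma 4.1** *The function $H$ is smooth and has the following properties.*

1. *$0\preceq\nabla^2H\preceq1000MN^{3/2}I$.*
2. *$\nabla H(0)=0$, and $\nabla H(w)=\mathbf e-a$ when $\|w-a\|\le1/(100M)$.*
3. *If $0\le l\le N/2$, $z_i=0$ for $i>l$, and $\|\nabla_zH(w)\|\le M/2$, then $\partial H/\partial z_i=0$ at $w$ for $i\ge l+2$.*

*Proof* The linear part of $w\mapsto\xi$ has norm $\sqrt2$, and $\psi_\nu'^2+\psi_\nu\psi_\nu''\le2$. So $W$ is convex and $\sqrt2M$-Lipschitz, with $\nabla^2W\preceq(4M/\beta)I$. Part 1 follows from
$$\nabla^2H=(1-\psi_{1/64}')\nabla^2W+\psi_{1/64}''\,\nabla(A-W)\nabla(A-W)^T,$$
whose two terms are at most $400MN^{3/2}I$ and $512M^2I$.

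We have $A(a)=1/16$ and $W(a)=M\beta\le1/100$. Hence $A-W>1/64$ on the ball in part 2, where $H=A-1/128$.

Suppose now that $z_i=0$ for $i>N/2$. Let $\xi_+$ be the positive part of $\xi$, and put $\beta'=3N^{3/2}\beta=0.03$. Then $t\le\beta'+\sqrt2\|\xi_+\|$, and
$$A=\frac t2+\frac1{4\sqrt N}\sum_i(\xi_i+3i\beta)-\frac1{16}\le\Big(\frac{\sqrt2}2+\frac14\Big)\|\xi_+\|+\frac{3\beta'}4-\frac1{16}<\|\xi_+\|\le W .$$
The last inequality uses $\psi_\nu(s)\ge s_+-\nu/2$ and $M\ge\sqrt2$. Thus $H=W$ near $w$. In particular $\nabla H(0)=0$.

For part 3, put $\Sigma=\sum_i(\psi_\nu\psi_\nu')(\xi_i)^2$. Since $\psi_\nu\le\nu/2$ wherever $\psi_\nu'\ne1$,
$$\frac{M^2}4\ge\|\nabla_zW\|^2\ge\frac{M^2\Sigma}{\frac54\beta^2+\Sigma}.$$
Hence $\Sigma\le\beta^2$, and so $\xi_{l+1}\le\frac32\beta$. For $i\ge l+2$ we get $\xi_i\le\xi_{l+1}-3\beta<0$, which proves the claim. □

**Theorem 4.2** *There are absolute constants $c,C>0$ with the following property. Let $B\ge1$, $\kappa\ge CB^2$ and $0<\epsilon\le1/12$. Then there are a dimension $n$ and a smooth map $F$ with symmetric Jacobian satisfying (2), such that every sequence with $x_0=0$ obeying (4) and (6) has*
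$$\|F_k\|>\epsilon\|F_0\|\qquad\text{for all }k\le c\Big(\frac\kappa B\Big)^{2/3}\frac{\log(1/\epsilon)}{\log(2B)} .$$

*Proof* Let $N$ be the largest even integer with $2003MN^{3/2}\le\kappa$. For large $C$ we have $N^{3/2}\ge M$ and $N\ge c(\kappa/B)^{2/3}$. Put $\omega_j=(300RM)^{1-j}$, and let $S$ be the largest integer with $\omega_S\ge12\epsilon$. Then $S\ge c\log(1/\epsilon)/\log(2B)$.

For $x=(w_1,\dots,w_S)$ with blocks $w_j=(t_j,z_j)\in\mathbb R\times\mathbb R^N$, define
$$\varrho_j^2=t_j^2+\sum_{i<j}\|w_i-\omega_ia\|^2,\qquad \Gamma_j=-\omega_jt_j\,\chi\Big(\frac{\varrho_j}{R\omega_j}\Big),$$
$$g(x)=\tfrac12\|x\|^2+\sum_{j=1}^S\big(\omega_j^2H(w_j/\omega_j)+\Gamma_j(x)\big),\qquad F=\nabla g .$$

*The Jacobian.* If $\varrho_j\le2R\omega_j$ and $i<j$, then $\|w_i-\omega_ia\|\le\omega_i/(150M)$ and $\varrho_i<R\omega_i$. Consequently,
$$\Gamma_i=-\omega_it_i\ \text{ near }x,\qquad \nabla H(w_i/\omega_i)=\mathbf e-a. \tag{20}$$
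So at most one $\Gamma_j$ has a nonzero Hessian at any point. This gives (2) with $m_1=1/2$ and $m_2=\kappa/2$. Direct substitution shows that $x^*=(\omega_1a,\dots,\omega_Sa)$ and $\|F(0)\|=1$.

*The chain.* Let $V_j$ be the subspace on which the blocks $j,j+1,\dots$ vanish. Let $V_{j,l}$ be obtained from $V_j$ by also allowing $t_j$ and the first $l$ coordinates of $z_j$.

Take $x\in V_{j,l}$ with $l\le N/2$. Then $\|w_j-\omega_ja\|>\omega_j/6$, so
$$\|F(x)\|\ge\tfrac12\|x-x^*\|>\omega_j/12. \tag{21}$$
Also, for $i>j$ the function $\Gamma_i$ vanishes near $x$, and block $i$ of $F(x)$ is zero. We need two further facts.

(a) *If $x\in V_j$ and $F(x)\notin V_j$, then $F(x)\in V_{j,0}$ and $\|F(x)\|\le3R\omega_j$.* Indeed, block $j$ of $F(x)$ is $-\omega_j\chi(\varrho_j/(R\omega_j))\mathbf e$, so $\varrho_j\le2R\omega_j$. By (20) and $t_j=0$, each block $i<j$ equals $w_i-\omega_ia$. Hence $\|F(x)\|\le\varrho_j+\omega_j$.

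(b) *If $x\in V_{j,l}$ with $l\le N/2$ and $\|F(x)\|\le3RB\omega_j$, then $F(x)\in V_{j,l+1}$.* Indeed, $\|z_j\|\le\omega_j/4+2\|F(x)\|\le7RB\omega_j$. The $z_j$-part of $F(x)$ is $z_j+\omega_j\nabla_zH(w_j/\omega_j)$. So $\|\nabla_zH\|\le10RB=M/2$, and Lemma 4.1(3) applies.

*Counting.* Let $k_j$ be the first index with $F_k\notin V_j$, so that $k_1=0$. If $k_j$ is finite, then $x_{k_j}\in V_j$ by (4). By (a) and (6), $\|F_k\|\le3RB\omega_j$ for all $k\ge k_j$. Induction with (b) gives
$$x_{k_j+1+l}\in V_{j,l}\qquad(0\le l\le N/2).$$
It follows that $k_{j+1}>k_j+N/2$. Therefore $x_k\in V_{S,N/2}$ for every $k\le SN/2$. For these $k$, (21) gives $\|F_k\|>\omega_S/12\ge\epsilon$. □

**Corollary 4.3** *Fix a summable sequence $\eta_k\ge0$. Consider span methods that satisfy (5) for some $\sigma_1,\sigma_2>0$, which may depend on $m_1$ and $m_2$. For large $\kappa$ and $\epsilon\le1/12$, their optimal worst-case iteration count, over all dimensions and all systems with symmetric Jacobian satisfying (2), lies between constant multiples of*
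$$\kappa^{2/3}\log(1/\epsilon)\qquad\text{and}\qquad\kappa^{2/3}\log^5\kappa\,\log(1/\epsilon).$$
*The constants depend only on $\sum\eta_k$. The same holds for span methods with nonincreasing $\|F_k\|$.*

*Proof* Combine Theorems 3.7 and 4.2, with $B^2=\prod(1+\eta_k)$ in the first case and $B=1$ in the second. □

The experiments in [16] use $\eta_k=(k+1)^{-2}$, for which $B^2=\sinh(\pi)/\pi<4$. With this line search, no choice of the Dai–Liao parameter, the secant equation or the trial step lengths can bring the worst-case exponent below $2/3$.

## 5 Conclusion

For nonlinear systems with a uniformly bounded, uniformly positive definite, symmetric Jacobian, a span method can decrease the residual at every iteration and still be accelerated. Its optimal dimension-free exponent is $2/3$, strictly between the exponent $1$ of the residual iteration and the exponent $1/2$ available for linear systems. The Li–Fukushima tolerances do not change this exponent.

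Algorithm 2.3 was designed to establish the bound, and we have not tested it numerically. It stores a bundle, solves convex quadratic programs, and searches along a polygon rather than a ray. We do not know whether the logarithmic factor can be removed, or whether a short recurrence such as (3) can attain the exponent $2/3$ under exact norm descent.
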